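\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\esse}{\mathcal{S}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Lief}{\mathrm{Lie}(\mathfrak{f})}

\title[Singular arcs with compact control orbits]{Minimum-time singular arcs with compact control orbits: lower bounds for the controlled Lie algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chittaro and Stefani gave a sufficient condition for the optimality of a singular arc when $m$ controlled vector fields generate a distribution of any constant dimension $R\ge m$. Their example, a Dubins system, has $R=m(m+1)/2$. We study the systems with $m\geq2$ which, like this example, satisfy their regularity assumptions over every point and at every normal singular covector, and whose control orbits are the fibres of a proper submersion. For these systems we prove that $R\ge m(m+1)/2$ if $m=2^s$ or $m=3^s+1$, so that the example is then the smallest possible. We also prove that $R\ge m^{2-o(1)}$ for even $m$ and for a set of integers $m$ of density one, and that the involutive case $R=m$ occurs only for $m=3,7$.
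\end{abstract}

\maketitle

\section{Introduction}

Consider the minimum-time problem for the system
\begin{equation}\label{sys}
\dot\xi=\Big(f_0+\sum_{i=1}^m u_if_i\Big)\circ\xi,\qquad \mathbf u\in U\subset\R^m,\qquad m\ge2,
\end{equation}
on a smooth manifold $M$ of dimension $n$. Suppose that $f_1,\dots,f_m$ are independent and that their Lie algebra has constant dimension $R$. Its maximal integral manifolds will be called \emph{orbits}. The number $R-m$ measures the failure of involutivity.

Under suitable regularity assumptions, a singular arc with coercive second variation is strongly locally optimal. This was proved for one input in \cite{PS}, for $R=m$ in \cite{CS10}, and for any $R$ by Chittaro and Stefani in \cite{CS}. As in other second order theories \cite{Ar,Dm}, the assumptions concern a neighbourhood of one extremal and the conclusion is local.

The example of \cite{CS}, the Dubins system on $\R^{m+1}\times\SO(m+1)$, has stronger properties. Its orbits are the fibres of a proper submersion, and the regularity assumptions hold over every point and at every normal singular covector. We call such systems \emph{globally regular}; the precise definition is in Section~\ref{sec:ass}. Their short singular arcs turn out to be optimal among all trajectories, with no bound on the controls. However, the example is large: to steer a direction in $S^m$ it carries a whole orthonormal frame. We ask how far its size can be reduced.

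\begin{definition}
For $m\ge2$, $r(m)$ is the least value of $R$ among the globally regular systems with $m$ inputs.
\end{definition}

The Dubins system gives $r(m)\le m(m+1)/2$. Our main result is that
\[
r(m)=\frac{m(m+1)}2\qquad\text{if } m=2^s \text{ or } m=3^s+1,\quad s\ge1 .
\]
No symmetry is assumed of the competing systems. We also prove that $r(m)\ge c\,m^2/\log m$ for all even $m$, and that $r(m)=m^{2-o(1)}$ along a set of density one. The first values are
\[
\begin{array}{c|cccccccc}
m&2&3&4&5&6&7&8&10\\ \hline
r(m)&3&3&10&8&14&7&36&55
\end{array}
\]
and $r(m)>m$ unless $m=3,7$. Thus, in this class, the non involutive theory of \cite{CS} cannot be avoided. We do not determine the order of $r(m)$ for every odd $m$: for $m=2^s-1$ our lower bound is only linear.

The bounds come from a topological question. How small can a closed manifold $L$ be if it fibres over $S^m$ and the pull-back of $TS^m$ to $L$ is trivial? When the fibration is principal and the trivialization is equivariant, this is the problem of reducing the structure group of the sphere, studied in \cite{Le,CC,MS}. That work uses representation theory, which is not available here. For general $L$, the theorem of Adams \cite{Ad} gives a bound smaller than $2m$, and we know of no earlier superlinear bound. Related restrictions on fibrations with finite-dimensional fibre come from Weingram's incompressibility theorems \cite{We}. Gottlieb \cite{Go} used fibre bundles to show that robot arms must have singularities.

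The proof has four steps.
\begin{itemize}
\item Modulo the controlled directions, the drift maps each orbit $L$ onto a convex sphere. The controlled fields lift this map to $g:L\to\SO(m+1)$.
\item The homology of the homotopy fibre of $g$ is a module over the homology of a loop group. If $\dim L$ is small, its support contains nonzero points, which we encode as \emph{resonant polynomials}.
\item Since $L\to S^m$ has compact fibre, a resonant polynomial satisfies an integrality condition for every $p$-adic formal group.
\item Suitable formal groups violate this condition.
\end{itemize}
The passage to the space of orbits is classical \cite{AS}. The use of supports follows Quillen \cite{Q71}. Integrality of the powers of a logarithm was used by Atiyah and Todd \cite{AT} to study sections of Stiefel fibrations. Our substitutions by additive polynomials are modelled on Milnor's description of the Steenrod algebra \cite{Mi}.

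Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:geo} derives their geometric consequences. Resonant polynomials are studied in Section~\ref{sec:res}. The bounds are proved in Section~\ref{sec:result}, and the matching examples are in Section~\ref{sec:ex}. The Appendix contains four arithmetic lemmas.

\section{Notations and regularity assumptions}\label{sec:ass}

All the data are $C^\infty$. As in \cite{CS}, $\Lief$ is the Lie algebra generated by $f_1,\dots,f_m$, and for $q\in M$ we put
\begin{align*}
\Sigma_q&=\{\ell\in T_q^*M:\ \langle\ell,f(q)\rangle=0\ \ \forall f\in\Lief\},\\
\esse_q&=\{\ell\in\Sigma_q:\ \langle\ell,[f_0,f](q)\rangle=0\ \ \forall f\in\Lief\}.
\end{align*}
A singular extremal satisfies the High Order Goh Condition of \cite{CS} if it lies in $\Sigma=\bigcup\Sigma_q$. It then lies in $\esse=\bigcup\esse_q$. We call the elements of $\esse$ \emph{singular covectors}, and we say that $\ell\in\esse_q$ is \emph{normal} if $\langle\ell,f_0(q)\rangle=1$. The Legendre form at $\ell\in\esse_q$ is
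\[
\mathbb L_\ell[\mathbf v]^2=\sum_{i,j=1}^m \mathrm v_i\mathrm v_j\,\langle\ell,[f_i,[f_j,f_0]](q)\rangle .
\]

\begin{ass}[\bf Compact orbits]\label{A1}
The fields $f_1,\dots,f_m$ are everywhere independent, $\Lief$ has constant dimension $R$, and the orbits are the fibres of a proper surjective submersion $\varpi:M\to B$.
\end{ass}

\begin{ass}[\bf Regularity of $\esse$]\label{A2}
For every $q\in M$, the space $\esse_q$ has codimension $m$ in $\Sigma_q$ and contains a normal covector.
\end{ass}

\begin{ass}[\bf Strengthened Legendre condition]\label{A3}
The form $\mathbb L_\ell$ is negative definite at every normal $\ell\in\esse$.
\end{ass}

The system is \emph{globally regular} if it satisfies these three assumptions. They are global versions of Assumptions 1, 5 and 4 of \cite{CS}, respectively. Assumption~\ref{A2} implies
\begin{equation}\label{nR}
n\ge R+m+1 .
\end{equation}

\section{Geometry of the orbits}\label{sec:geo}

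Let $e_0$ be the first vector of the canonical basis of $\R^{m+1}$.

\begin{definition}
A \emph{steering map} on a closed connected manifold $L$ is a smooth map $g:L\to\SO(m+1)$ such that $v=ge_0:L\to S^m$ is a submersion.
\end{definition}

By Ehresmann's theorem, $v$ is then a fibre bundle. For $q\in M$ put $V(q)=\varpi_*f_0(q)$.

\begin{proposition}\label{prop:geo}
Let $L=\varpi^{-1}(b)$ be an orbit of a globally regular system. Then $V(L)$ is a positively curved hypersurface of an $(m+1)$-dimensional subspace $E\subset T_bB$, and it bounds a convex neighbourhood of the origin in $E$. Moreover, $L$ carries a steering map.
\end{proposition}

\begin{proof}
Regard $V$ as a map $L\to T_bB$, and identify $\Sigma_q$ with $T_b^*B$. If $f$ is tangent to the orbits and $X$ is any vector field, then $\varpi_*[f,X]$ is the derivative of $\varpi_*X$ along $f$. Hence $\esse_q$ is the annihilator of $\operatorname{im}dV_q$. For $\mu\in\esse_q$, the form $\mathbb L_\mu$ is the Hessian of $\langle\mu,V\rangle$ at $q$, restricted to $D_q=\operatorname{span}\{f_1(q),\dots,f_m(q)\}$.

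By Assumption~\ref{A2}, $V$ has constant rank $m$ and $V(q)\notin\operatorname{im}dV_q$. In suitable local coordinates $V$ depends on $m$ variables only, so $\ker dV_q$ lies in the kernel of all these Hessians. Assumption~\ref{A3} then gives
\begin{equation}\label{split}
T_qL=D_q\oplus\ker dV_q .
\end{equation}
Let $E_q=\R V(q)\oplus\operatorname{im}dV_q$, let $\mu$ annihilate $E_q$, and let $\mu_1\in\esse_q$ be normal. Then $\mu_1+t\mu$ is normal for every real $t$, which forces $\mathbb L_\mu=0$. By \eqref{split} the whole Hessian of $\langle\mu,V\rangle$ vanishes at $q$. So the second derivatives of $V$ lie in $E_q$. Since $L$ is connected, $E_q=E$ is constant.

Identify $E$ with $\R^{m+1}$. The map $v=V/|V|:L\to S^m$ is a submersion with $\ker dv=\ker dV$. Its fibres are connected because $S^m$ is simply connected, so $V$ is constant on them. Thus $V(L)$ is a radial graph over $S^m$. Its second fundamental form is definite, and it is convex by Hadamard's theorem.

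By \eqref{split}, the vectors $v,dv(f_1),\dots,dv(f_m)$ form a basis of $\R^{m+1}$ at each point of $L$. Orthonormalizing them, and changing the sign of the last one if necessary, we get a steering map.
\end{proof}

The next proposition is not needed for the bounds. It shows what global regularity adds to the local conclusion of \cite{CS}.

\begin{proposition}\label{prop:global}
Let $\widehat\lambda:[0,\widehat T]\to\esse$ be a normal singular extremal of a globally regular system, with trajectory $\widehat\xi$. There is $\epsilon>0$ with the following property. If $0<t_1-t_0\le\epsilon$, no trajectory of \eqref{sys} with $U=\R^m$ goes from the orbit of $\widehat\xi(t_0)$ to the orbit of $\widehat\xi(t_1)$ in time less than $t_1-t_0$.
\end{proposition}

\begin{proof}
Write $\widehat\lambda(t)=\varpi^*\mu(t)$ and $b(t)=\varpi(\widehat\xi(t))$. For $\mu\in T_b^*B$ let $h(\mu)$ be the maximum of $\langle\mu,V\rangle$ on $\varpi^{-1}(b)$. By Proposition~\ref{prop:geo}, local maxima of this function are global, so $h(\mu(t))=1$. By \eqref{split}, Assumption~\ref{A3} and the implicit function theorem, $h$ is smooth near $\mu(t)$.

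In coordinates $(b,y)$ adapted to $\varpi$, the extremal satisfies $\dot b=V$ and $\dot\mu=-\partial_b\langle\mu,V\rangle$. The nonnegative function $h-\langle\mu,V(b,y(t))\rangle$ vanishes at $\mu(t)$, and so does its differential. Hence $\mu(\cdot)$ is an integral curve of $\vec h$.

Fix $t_*$. Since $\langle\mu,\dot b\rangle=1$, the method of characteristics gives a function $\mathfrak a$ near $b(t_*)$ such that $h(d\mathfrak a)=1$, and $d\mathfrak a(b(t))=\mu(t)$ for $t$ near $t_*$. The derivative of $\mathfrak a\circ\varpi$ is at most $1$ along every trajectory, and it equals $1$ along $\widehat\xi$. Since $\varpi$ is proper, the projected velocity $V$ is locally bounded over $B$, whatever the control. So short trajectories starting over a point near $b(t_*)$ stay over the domain of $\mathfrak a$. This proves the claim near $t_*$, and compactness gives a uniform $\epsilon$.
\end{proof}

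Let $\rho$ be the Radon--Hurwitz function: $\rho(2^{4a+b}k)=8a+2^b$ for $k$ odd and $0\le b\le3$. Adams \cite{Ad} proved that $S^m$ has at most $\rho(m+1)-1$ independent vector fields.

\begin{proposition}\label{prop:adams}
If $L$ carries a steering map, then $\dim L\ge2m-\rho(m+1)$.
\end{proposition}

\begin{proof}
Let $d=\dim L-m$ be the dimension of $L'=v^{-1}(e_0)$. We may assume $d\le m-2$. Since $g$ is a map of bundles over $S^m$, the clutching class of $TS^m$ in $\pi_{m-1}(\SO(m))$ comes from $\pi_{m-1}(L')$. The Stiefel manifold $\SO(m)/\SO(d+1)$ is $d$-connected, so every map of $L'$ into it is null-homotopic. Hence the clutching class comes from $\SO(d+1)$, and $S^m$ has $m-d-1$ independent vector fields.
\end{proof}

\section{Resonant polynomials}\label{sec:res}

In this section $m\ge4$, $g$ is a steering map on $L$, and $p$ is a prime. Let $\K=\overline{\mathbb Q}_p$, with $|p|=1/p$, and let $\OO=\{z\in\K:|z|\le1\}$. The value group is $p^{\mathbb Q}$ and the residue field is infinite. Homology has coefficients in $\K$ unless stated otherwise.

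\subsection{Construction}
Put $G=\mathrm{Spin}(m+1)$ and $G'=\mathrm{Spin}(m)$. Passing to a double cover of $L$ if necessary, we regard $g$ as a map to $G$. Then $L'=g^{-1}(G')$ is the fibre of $v$, a closed manifold. Let
\[
Y=\{(q,\gamma):\ q\in L,\ \gamma\text{ a path in $G$ from $1$ to $g(q)$}\}
\]
be the homotopy fibre of $g$. Under pointwise multiplication it is a principal $\Omega G$-bundle over $L$. Define the principal $\Omega G'$-bundle $Y'\to L'$ in the same way from $g:L'\to G'$. Since $g$ is a map of fibre bundles over $S^m=G/G'$,
\begin{equation}\label{YY}
\text{the $\Omega G'$-equivariant inclusion } Y'\subset Y \text{ is a weak equivalence.}
\end{equation}

The Pontryagin ring $A=H_*(\Omega G)$ is a polynomial ring on finitely many spherical classes of even degree. Induction on the cells of $L$ shows that $H_*(Y)$ is a finitely generated $A$-module. Let $I\subset A$ be its annihilator, a homogeneous ideal.

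The oriented planes of $\R^{d+2}$ form the complex quadric $Q_d\subset\mathbb P^{d+1}$, with hyperplane class $x$. The group $H_*(Q_d;\Z)$ is generated by the projective subspaces $\mathbb P^i\subset Q_d$, $i\le d/2$, and by the linear sections $Q_k$, $1\le k\le d$.

Let $\omega_P$ be the loop of rotations of an oriented plane $P$, and fix $P_0\subset e_0^\perp$. The loops $\omega_P\omega_{P_0}^{-1}$ lift to $G$ and define $\beta:Q_{m-1}\to\Omega G$, with $\beta(Q_{m-2})\subset\Omega G'$. We use the following theorem of Bott \cite{Bo}.

\smallskip\noindent
\textbf{(B)} \emph{The integral homology rings of $\Omega G$ and $\Omega G'$ are commutative, free over $\Z$ and concentrated in even degrees. The ring $H_*(\Omega G';\Z)$ is generated by $\beta_*H_*(Q_{m-2};\Z)$.}
\smallskip

Let $\sigma$ denote cohomology suspension. For odd $j\le m-1$, let $y_j\in H^{2j+1}(G;\mathbb Q)$ be the suspension of the class $\mathrm{ch}_{j+1}$ of the complexified vector representation. The loops $\omega_P$ clutch a bundle on $S^2\times Q_{m-1}$. Its Chern character is $e^{x+u}+e^{-x-u}$ plus a class from $Q_{m-1}$, where $u$ generates $H^2(S^2;\Z)$. Taking the coefficient of $u$ gives $\beta^*\sigma y_j=\pm2x^j/j!$. We rescale $y_j$ so that
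\begin{equation}\label{xj}
\beta^*\sigma y_j=x^j .
\end{equation}
The classes $\sigma y_j$ are primitive. Hence each odd polynomial $c=\sum c_jx^j\in\K[x]$ of degree at most $m-1$ defines a ring homomorphism
\[
\chi_c:A\to\K,\qquad \chi_c(z)=\Big\langle\exp\sum_j c_j\,\sigma y_j,\ z\Big\rangle .
\]

\begin{definition}
The polynomial $c$ is \emph{resonant} if $\chi_c(I)=0$.
\end{definition}

Since $I$ is homogeneous, every \emph{rescaling} $c(\lambda x)$, $\lambda\in\K^*$, of a resonant polynomial is resonant.

\subsection{Consequences of small dimension}

\begin{proposition}\label{prop:dim}
Let $J$ be a set of odd integers in $[1,m-1]$. If no nonzero polynomial with exponents in $J$ is resonant, then $\dim L\ge\sum_{j\in J}(2j+1)$.
\end{proposition}

\begin{proof}
The classes $y_j$ define a map from $G$ to $X=\prod_{j\in J}K(\mathbb Q,2j+1)$. The ring $A_J=H_*(\Omega X)$ is polynomial, with one generator in each degree $2j$, $j\in J$. By \eqref{xj}, $\sigma y_j$ is a nonzero primitive class, so it is nonzero on a spherical class. Hence $A\to A_J$ is onto. The $\K$-points of $A_J$ are the $\chi_c$ with exponents in $J$. By the hypothesis and the Nullstellensatz, $A_J/IA_J$ has finite dimension.

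The homotopy fibre $Y_J$ of $L\to X$ is obtained from $Y$ by extending the structure group along $\Omega G\to\Omega X$. So there is an Eilenberg--Moore spectral sequence \cite[Chapter 7]{Mc}
\[
\operatorname{Tor}^A(H_*(Y),A_J)\Longrightarrow H_*(Y_J).
\]
The left side is killed by $I$. It is finitely generated over $A_J$, because $H_*(Y)$ has a finite free resolution over $A$. Therefore $H_*(Y_J)$ has finite total dimension. Let $e\geq0$ be its top degree.

The space $X$ is simply connected, and its homology has top degree $d=\sum_{j\in J}(2j+1)$. In the Serre spectral sequence of $Y_J\to L\to X$, the corner $E^2_{d,e}\ne0$ survives. Thus $H_{d+e}(L)\neq0$.
\end{proof}

\subsection{Consequences of the compactness of the fibre}

Let $x(t)=t+\cdots\in\K[[t]]$, with inverse series $t(x)$. We call $x(t)$ \emph{admissible} if the formal group law $t\big(x(t_1)+x(t_2)\big)$ has coefficients in $\OO$. In that case $x'(t)$ and $[2](t)=t(2x(t))$ belong to $\OO[[t]]$.

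Let $\mathrm{Td}$ be the multiplicative characteristic class defined by $x/t(x)$. By Quillen's theorem \cite{Q69}, the complex bordism ring $MU_*$ carries the universal formal group law. In particular, if $x(t)$ is admissible, the genus $W\mapsto\langle\mathrm{Td}(W),[W]\rangle$ maps $MU_*$ into $\OO$.

\begin{proposition}\label{prop:int}
Let $c$ be resonant and let $x(t)$ be admissible. Put
\[
a(t)=\sum a_it^i=\exp c(x(t)),\qquad \tilde a(t)=\sum\tilde a_it^i=[2](t)\,a(t).
\]
If $a_i\in\OO$ for $i\le m/2-1$ and $\tilde a_i\in\OO$ for $i\le m-1$, then $\tilde a_m\in\OO$. In particular, if $p$ is odd and $a_0,\dots,a_{m-2}\in\OO$, then $a_{m-1}\in\OO$.
\end{proposition}

\begin{proof}
\emph{Step 1: finiteness.} Let $z_1,\dots,z_N\in MU_*(\Omega G')$ be the classes of the restrictions of $\beta$ to the subvarieties $\mathbb P^i$ and $Q_k$ that generate $H_*(Q_{m-2};\Z)$. They define a homomorphism from the polynomial ring $S=MU_*[Z_1,\dots,Z_N]$ to $MU_*(\Omega G')$.

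By (B), the Atiyah--Hirzebruch spectral sequence of $\Omega G'$ collapses. So $MU_*(\Omega G')$ is free over $MU_*$, and its reduction modulo $MU_{>0}$ is $H_*(\Omega G';\Z)$. By (B) and the graded Nakayama lemma, our homomorphism is onto. By freeness, its kernel reduces modulo $MU_{>0}$ to an ideal of $\Z[Z_1,\dots,Z_N]$, so the kernel is finitely generated by the same lemma. Hence $MU_*(\Omega G')$ is a finitely presented $S$-module.

The ring $S$ is a polynomial ring over $\Z$ in countably many variables, so it is coherent. Its finitely presented modules are therefore closed under kernels, cokernels and extensions. Filter $Y'$ by the preimages of the skeleta of the finite complex $L'$. The relative bordism groups are finite sums of shifted copies of $MU_*(\Omega G')$. By the long exact sequences and \eqref{YY}, $MU_*(Y)=MU_*(Y')$ is finitely generated over $S$.

\emph{Step 2: an integral equation.} The ring $MU_*(\Omega G)$ is commutative. So the class $z$ of $\beta:Q_{m-1}\to\Omega G$ acts $S$-linearly on $MU_*(Y)$. By the Cayley--Hamilton theorem, some element
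\[
w=z^e+s_1z^{e-1}+\dots+s_e,\qquad s_i\in S,
\]
annihilates $MU_*(Y)$.

Consider the natural transformation $\tau:MU_*(\,\cdot\,)\to H_*(\,\cdot\,)$ which sends the class of a map $f$ defined on $W$ to $f_*(\mathrm{Td}(W)\cap[W])$. It respects products. Its image spans homology over $\K$, since its top degree part is the Thom homomorphism, which is rationally onto. Therefore $\tau(w)\in I$. As $c$ is resonant, the ring homomorphism $\theta=\chi_c\circ\tau$ kills $w$. Now $\theta(MU_*)\subset\OO$, and $\OO$ is integrally closed. We conclude that
\begin{equation}\label{impl}
\theta(z_1),\dots,\theta(z_N)\in\OO\ \Longrightarrow\ \theta(z)\in\OO .
\end{equation}

\emph{Step 3: evaluation.} Write $[t^i]$ for the coefficient of $t^i$. The quadric $Q_k$ is a divisor of class $2x$ in $\mathbb P^{k+1}$. By \eqref{xj} and a change of variable in the residues,
\begin{align*}
\theta(\mathbb P^i)&=\operatorname{Res}\frac{e^{c(x)}\,dx}{t(x)^{i+1}}=[t^i]\,a(t)x'(t),\\
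\theta(Q_k)&=\operatorname{Res}\frac{e^{c(x)}\,t(2x)\,dx}{t(x)^{k+2}}=[t^{k+1}]\,\tilde a(t)x'(t).
\end{align*}
The hypotheses make these numbers integral for $i\le m/2-1$ and $k\le m-2$. By \eqref{impl}, $\theta(Q_{m-1})\in\OO$. Since $x'(0)=1$, this gives $\tilde a_m\in\OO$. For odd $p$ the series $[2](t)/t$ is a unit of $\OO[[t]]$, and the last assertion follows.
\end{proof}

\section{The result}\label{sec:result}

We first prove the bounds for steering maps, and then apply them to control systems.

\begin{theorem}[\bf Topological lower bound]\label{th:top}
Let $m\ge2$ and let $L$ carry a steering map to $\SO(m+1)$.
\begin{enumerate}[(i)]
\item If $m=p^s+1$, with $p$ an odd prime and $s\ge1$, then $\dim L\ge(m+1)(m+p-3)/(p-1)$.
\item If $m=2^s$, then $\dim L\ge m(m+1)/2$.
\item If $m$ is even and $p$ is an odd prime not dividing $m$, then $\dim L\ge m^2/(4p)$.
\item If $m\in\mathcal D$, then $\dim L\ge m^2\exp(-C(\log m)^{2/3})$. Here $C$ is an absolute constant and $\mathcal D$ is a fixed set of natural density one.
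\end{enumerate}
\end{theorem}

We write $j\preceq_pk$ if there is a polynomial
\begin{equation}\label{phi}
\phi(t)=t+\sum_{r\ge1}\phi_rt^{p^r},\qquad\phi_r\in\OO,
\end{equation}
such that the coefficient of $t^k$ in $\phi(t)^j$ is a unit. We then call $\phi$ a \emph{witness}.

Let $m\ge 4$. Given $\phi$ as in \eqref{phi} and an integer $k\ge1$, choose $\kappa,\eta\in\K$ with
\begin{equation}\label{ke}
|\kappa|>1,\qquad|\eta|^k|\kappa|^{m-2}=1 .
\end{equation}
We always take $|\kappa|$ sufficiently close to $1$. Then $|\eta|<1$ is close to $1$, and $x(t)=\phi(\kappa t)/\kappa$ is admissible by Lemma~\ref{le:adm}. Given $c$, write $\alpha(x)=e^{c(x)}=\sum\alpha_jx^j$. The series that Proposition~\ref{prop:int} attaches to the rescaling $c(\eta\kappa x)$ are
\begin{equation}\label{ab}
a(t)=\sum_j\alpha_j\eta^j\phi(\kappa t)^j,\qquad
\tilde a(t)=\kappa^{-1}\sum_j2\alpha_j\eta^j\,\psi(\kappa t)\,\phi(\kappa t)^j ,
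\end{equation}
where $\psi$ is defined by $\phi(2\psi)=2\phi$. The inverse series of $\phi$ has coefficients in $\OO$, so $\psi\in\OO[[t]]$ and $\psi\equiv\phi$ modulo $2$.

\begin{lemma}\label{le:two}
Let $p=2$, $m\geq4$, $1\le k\le m-1$ and $k+1\preceq_2m$. Suppose that
\begin{enumerate}[(a)]
\item $|2\alpha_j|\le1$ for $j\le m-1$, with strict inequality for $j<k$ and equality for $j=k$;
\item $|\alpha_j|\le1$ for $1\le j<m/2$, with strict inequality for $1\le j<k/2$.
\end{enumerate}
Then $c$ is not resonant.
\end{lemma}

\begin{proof}
Use \eqref{ab} with a witness of $k+1\preceq_2m$. By (a), $|2\alpha_j\eta^j|<|\eta|^k$ for all $j\le m-1$ other than $k$. Hence $|\tilde a_i|\le|\eta|^k|\kappa|^{i-1}$ for $i\le m$, with equality for $i=m$. By (b), $|a_i|\le|\eta|^{k/2}|\kappa|^i$ for $1\le i<m/2$. By \eqref{ke}, the integrality hypotheses of Proposition~\ref{prop:int} hold, while $|\tilde a_m|=|\kappa|>1$.
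\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:top}]
Proposition~\ref{prop:adams} and the inequality $\dim L\ge m$ cover $m\le3$, so let $m\ge4$. In each case we choose a set $J$, suppose that some $c\ne0$ with exponents in $J$ is resonant, and reach a contradiction. Proposition~\ref{prop:dim} then gives the bound.

\smallskip
(i) Let $J=\{1\le j\le m-1:\ j\equiv1 \bmod (p-1)\}$. It has $(m+p-3)/(p-1)$ elements, and the mean of $2j+1$ over $J$ is $m+1$.

Rescale $c$ so that $\max_{1\le j\le m-1}|\alpha_j|=1$, and let $k\geq1$ be the least index with $|\alpha_k|=1$. Let $\zeta\in\Z_p$ be a primitive $(p-1)$-th root of unity. Since $c(\zeta x)=\zeta c(x)$, we have
\[
\alpha(\zeta x)=\sum_{i\ge0}\binom\zeta i(\alpha(x)-1)^i,\qquad \binom\zeta i\in\Z_p .
\]
The coefficients of $x^k$ give $\zeta^k=\zeta$ in the residue field. Thus $k\in J$, and $k\preceq_pm-1$ by Lemma~\ref{le:prec}(a).

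Use \eqref{ab} with a witness. We have $|\alpha_j\eta^j|<|\eta|^k$ for $1\le j\le m-1$, $j\ne k$. Hence $|a_i|\le|\eta|^k|\kappa|^i$ for $1\le i\le m-1$, with equality for $i=m-1$. So $a_0,\dots,a_{m-2}\in\OO$ and $|a_{m-1}|>1$, which contradicts Proposition~\ref{prop:int}.

\smallskip
(ii) Let $p=2$ and let $J$ consist of all odd $j\le m-1$. Then $\sum_J(2j+1)=m(m+1)/2$. Rescale $c$ so that the largest of the numbers
\[
|\alpha_j|\quad(1\le j<m/2),\qquad|2\alpha_j|\quad(m/2\le j\le m-1)
\]
is $1$. Suppose that $|\alpha_i|=1$ for some $1\le i<m/2$, and take the least such $i$. The coefficient of $x^{2i}$ in the identity $\alpha(x)\alpha(-x)=1$ gives
\[
(-1)^i\alpha_i^2+2\alpha_{2i}+\sum_{l=1}^{i-1}(-1)^l\alpha_l\cdot2\alpha_{2i-l}=0,
\]
so $|2\alpha_{2i}|=1$. Whether or not such an $i$ exists, there is therefore a least $k\le m-1$ with $|2\alpha_k|=1$, and it satisfies (a) and (b) of Lemma~\ref{le:two}. Since $k+1\preceq_2m$ by Lemma~\ref{le:prec}(a), $c$ is not resonant.

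\smallskip
(iii) If $m\le4p$, the bound follows from $\dim L\ge m$. Otherwise take $J$ and $x(t)$ from Lemma~\ref{le:binom}, and put $\gamma_j=[t^{m-1}]\,x(t)^j$. There is $\delta\in(0,1)$ such that, for all $j\in J$, the coefficients of lower degree in $x(t)^j$ have absolute value at most $\delta|\gamma_j|$. Choose $\lambda$ with
\[
1<\max_{j\in J}|c_j\gamma_j\lambda^j|\le1/\delta .
\]
The residue field is infinite. After multiplying $\lambda$ by a suitable unit, we may therefore assume that $|\sum c_j\gamma_j\lambda^j|$ equals this maximum.

Then $P(t)=c(\lambda x(t))$ has integral coefficients up to degree $m-2$ and a non integral coefficient in degree $m-1$. Since $pj\ge m$ for $j\in J$, we have $\exp P\equiv\sum_{e<p}P^e/e!$ modulo $t^m$. The terms with $e\ne1$ are integral modulo $t^m$. So the first non integral coefficient of $\exp P$ has degree $m-1$, which contradicts Proposition~\ref{prop:int}.

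\smallskip
(iv) Let $p=2$ and take
\begin{equation}\label{Jm}
J_m=\{j\text{ odd}:\ m/4\le j<m/2,\ \ 2j+1\preceq_2m\}.
\end{equation}
Rescale $c$ so that $\max|c_j|=1$, and let $i$ be the least index with $|c_i|=1$. We have $2\alpha\equiv2+2c+c^2+c^3/3$ modulo $x^m$, and $\alpha_j=c_j$ for $1\le j<m/2$. So Lemma~\ref{le:two} applies with $k=2i$. Lemma~\ref{le:dens} bounds $\sum_{J_m}(2j+1)$ from below.
\end{proof}

\begin{theorem}\label{th:main}
Let $m\ge2$, and let $r(m)$ be the least $R$ among the systems that satisfy Assumptions~\ref{A1}--\ref{A3}.
\begin{enumerate}[(1)]
\item If $m=2^s$ or $m=3^s+1$, $s\ge1$, then $r(m)=m(m+1)/2$, and each of these systems has $n\ge(m+1)(m+2)/2$. The Dubins system attains both bounds.
\item If $m$ is even, then $r(m)\ge c\,m^2/\log m$ with an absolute constant $c>0$. If moreover $3\nmid m$, then $r(m)\ge m^2/12$.
\item $r(m)=m^{2-o(1)}$ as $m\to\infty$ in a set of natural density one.
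\item $r(m)\ge2m-\rho(m+1)$, and $r(m)=m$ if and only if $m\in\{3,7\}$.
\item $r(5)=8$ and $r(6)=14$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the upper bounds are given in Section~\ref{sec:ex}. By Proposition~\ref{prop:geo}, each orbit is an $R$-dimensional manifold with a steering map.

Statement (1) follows from Theorem~\ref{th:top}(ii), Theorem~\ref{th:top}(i) with $p=3$, and \eqref{nR}. Statement (2) follows from Theorem~\ref{th:top}(iii): by Chebyshev's estimates, the least odd prime not dividing $m$ is $O(\log m)$. Statement (3) follows from Theorem~\ref{th:top}(iv). Proposition~\ref{prop:adams} gives (4), because $\rho(m+1)<m$ for $m\ge2$, $m\neq3,7$. It also gives $r(5)\ge8$. Finally, Theorem~\ref{th:top}(i) with $p=5$ gives $r(6)\ge14$.
\end{proof}

\section{Examples}\label{sec:ex}

Let $L$ be a closed connected manifold with a submersion $v:L\to S^m$. Let $f_1,\dots,f_m$ be bracket generating fields on $L$ such that $dv(f_1),\dots,dv(f_m)$ are everywhere independent. On $\R^{m+1}\times L$ consider
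\begin{equation}\label{model}
\dot b=v(q),\qquad\dot q=\sum_{i=1}^mu_if_i(q).
\end{equation}
The orbits are the fibres of the projection to $\R^{m+1}$. Over each point, $\esse$ is the line spanned by the normal covector $v(q)$, and the Legendre form of this covector is $-|\sum\mathrm v_i\,dv(f_i)|^2$. Hence \eqref{model} is globally regular, with $R=\dim L$ and $n=R+m+1$.

For $m=3,7$ take $L=S^m$ with a global frame. This gives $R=m$.

Next let $L\subset\SO(m+1)$ be a closed connected subgroup acting transitively on $S^m$, and let $v(q)=qe_0$. Take for $f_i$ the left-invariant fields given by a basis of the orthogonal complement of the isotropy algebra. They generate an ideal, so they are bracket generating when $L$ is simple. For $L=\SO(m+1)$ they are bracket generating for every $m$, and \eqref{model} is the Dubins system of \cite[Section 6]{CS}. The groups $\SO(m+1)$, $\mathrm{SU}(k)$, $\mathrm{Sp}(k)$ and $G_2$ give
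\[
r(m)\le\frac{m(m+1)}2,\qquad r(2k-1)\le k^2-1,\qquad r(4k-1)\le k(2k+1),\qquad r(6)\le14 .
\]
In particular, the Dubins system is not the smallest one when $m$ is odd or $m=6$.

\begin{remark}
The lower bounds need compact orbits. The system $\dot b=(1-|y|^2/2,\,y)$, $\dot y=\mathbf u$ on $\R^{m+1}\times\R^m$ satisfies Assumptions~\ref{A2} and~\ref{A3}, and it has $R=m$.

They also need the Legendre condition at every normal covector. The system $\dot b=(e^{iy_1},\dots,e^{iy_m})$, $\dot y=\mathbf u$ on $\mathbb C^m\times\mathbb T^m$ satisfies Assumptions~\ref{A1} and~\ref{A2}, and it has $R=m$. Over each point its Legendre form is negative definite at the normal covector $V/m$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:global} fails for a single input. For small $\varepsilon>0$, the system $\dot b=(1+\varepsilon\cos y)e^{2iy}$, $\dot y=u$ on $\mathbb C\times S^1$ satisfies Assumptions~\ref{A1}--\ref{A3}. The singular arc $y\equiv\pi$ is slower than the arc $y\equiv0$, which crosses the same orbits.
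\end{remark}

\appendix
\section{Formal groups and digits}

\begin{lemma}\label{le:adm}
A polynomial $x(t)=t+\sum_{r\ge1}l_rt^{p^r}$ with $|l_r|\le p^{1-1/p}$ for all $r$ is admissible.
\end{lemma}

\begin{proof}
Take $\pi\in\K$ with $|\pi|=p^{-1/p}$, and write the group law as $t_1+t_2+\pi\Delta$. The equation $x(t_1+t_2+\pi\Delta)=x(t_1)+x(t_2)$ becomes
\[
\Delta=-\sum_{r\ge1}l_r\Big(\pi^{p^r-1}\Delta^{p^r}+\frac p\pi\,P_r(t_1,t_2,\pi\Delta)\Big),
\]
where $P_r$ is homogeneous of degree $p^r$ with integer coefficients. Both $l_r\pi^{p^r-1}$ and $l_rp/\pi$ lie in $\OO$. By induction on the degree, $\Delta\in\OO[[t_1,t_2]]$.
\end{proof}

\begin{lemma}\label{le:prec}
\textup{(a)} If $1\le j\le p^s$ and $j\equiv1\bmod(p-1)$, then $j\preceq_pp^s$.

\textup{(b)} If $j=\sum_i2^{e_i}$ is a binary expansion and $k=\sum_i2^{e_i+r_i}$ with all $r_i\ge0$, then $j\preceq_2k$.
\end{lemma}

\begin{proof}
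It is enough to find a witness over the residue field and lift its coefficients.

(a) Put $j_0=j$. As long as $j_i<p^s$, let $q_i$ be the largest power of $p$ dividing $j_i$, and put $j_{i+1}=j_i+(p-1)q_i$. The integers $j_i/q_i<p^s/q_i$ are congruent modulo $p-1$, so $j_{i+1}\le p^s$. Hence the sequence ends at some $j_e=p^s$.

Let $\phi=(t+z_0t^p)\circ\dots\circ(t+z_{e-1}t^p)$, with indeterminates $z_i$. Modulo $p$ it has the form \eqref{phi}. The coefficient of $t^{p^s}\prod z_i^{q_i}$ in $\phi(t)^j$ is $\prod\binom{j_i}{q_i}$, which is prime to $p$ by Lucas' theorem. So the coefficient of $t^{p^s}$ is nonzero for suitable values of the $z_i$ in the residue field.

(b) Modulo $2$ we have $\phi(t)^j=\prod_i\sum_{r\ge0}\phi_r^{2^{e_i}}t^{2^{e_i+r}}$, where $\phi_0=1$. Distinct choices of $(r_i)$ give distinct monomials in $\phi_1,\phi_2,\dots$. So the coefficient of $t^k$ is a nonzero polynomial in these variables.
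\end{proof}

\begin{lemma}\label{le:binom}
Let $m$ be even, let $p\nmid m$ be an odd prime, and suppose $m>4p$. There are an admissible $x(t)$ and a set $J$ of odd integers in $[m/p,\,m-1]$ such that $\sum_J(2j+1)\ge m^2/(4p)$ and, for each $j\in J$, the coefficient of $t^{m-1}$ in $x(t)^j$ is strictly larger in absolute value than all the coefficients of lower degree.
\end{lemma}

\begin{proof}
Let $\nu$ be the $p$-adic valuation and put $\varsigma=1-1/p$. Take $x(t)=t+lt^p$ with $|l|=p^\varsigma$; it is admissible by Lemma~\ref{le:adm}. Write $m=pW-h$ with $1\le h\le p-1$, so that $W\ge5$.

Call an integer $w\in[2,W]$ \emph{good} if $\nu(w+k)\le2k$ for all $k\ge0$. For good $w$ put $i=W-w$ and $j=m-1-(p-1)i$, and let $J$ be the set of these $j$. Each $j$ is odd. Moreover $j-i=pw-h-1>0$, so $pj>m-1$.

The coefficient of $t^{m-1}$ in $x(t)^j$ is $\binom jil^i$. The nonzero coefficients of lower degree are $\binom j{i-r}l^{i-r}$, for $1\le r\le i$. From $\binom ji\binom ir=\binom j{i-r}\binom{j-i+r}r$ we get
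\[
\nu\binom ji-\nu\binom j{i-r}\le\nu\binom{j-i+r}r\le\max_{1\le e\le r}\nu(j-i+e).
\]
The last step uses that $\binom ar$ divides $\operatorname{lcm}(a-r+1,\dots,a)$. If $p$ divides $j-i+e$, then $e=h+1+pk$ with $k\ge0$, and
\[
\nu(j-i+e)=1+\nu(w+k)\le1+2k<\varsigma(2+pk)\le\varsigma r .
\]
So the maximum is less than $\varsigma r$, which is the required strict inequality.

The number of $w\in[1,W]$ with $p^{2k+1}\mid w+k$ for some $k\geq0$ is at most
\[
\sum_{k\ge0}\frac{W+k}{3^{2k+1}}=\frac{3W}8+\frac3{64}.
\]
Being an integer, it is at most $3W/8$. So $N=\#J\ge5W/8-1$. Since $j\ge W-1+(p-1)(w-1)$ and $N+1\le W$,
\[
\sum_{j\in J}(2j+1)\ge(2W-1)N+(p-1)N(N+1)\ge pN(N+1)\ge\frac{pW^2}4\ge\frac{m^2}{4p},
\]
where we used $W\ge5$.
\end{proof}

\begin{lemma}\label{le:dens}
There is a constant $C$ such that the sets \eqref{Jm} satisfy $\sum_{J_m}(2j+1)\ge m^2\exp(-C(\log m)^{2/3})$ for all $m$ in a set of natural density one.
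\end{lemma}

\begin{proof}
Let $m$ have $s$ binary digits, with $s$ large, and put $d=\lceil s^{2/3}\rceil$. We read digits starting from the least significant one. Let $N_m(i)$ be the number of ones among the first $i$ digits of $m$.

Call a binary word \emph{balanced} if, for every $i$, the number of ones among its first $i$ letters is within $d$ of $i/2$. By Kolmogorov's inequality, among the words of a given length at most $s$, the proportion of unbalanced ones is at most $s/(4d^2)$. This tends to $0$, so we may assume that the digits of $m$ form a balanced word.

We build an integer $k$ with $s$ digits. Its first $e=s-12d$ digits are $4d$ ones followed by any balanced word of length $s-16d$. Then $N_k(i)\ge N_m(i)$ for $i\le e$, and $N_k(e)\le s/2-3d<N_m(s)$. Continue with ones until there are $N_m(s)-1$ in all, then with zeros, and let the last digit be $1$. There is room for this, because $N_m(s-1)=N_m(s)-1$ and $N_k(e)\ge N_m(e)$.

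Now $N_k(i)\ge N_m(i)$ for all $i\le s$, with equality for $i=s$. By Lemma~\ref{le:prec}(b), $k\preceq_2m$. Moreover $k\equiv3\bmod4$ and $2^{s-1}<k\le m$, so $(k-1)/2\in J_m$. There are at least $2^{s-16d-1}$ such integers $k$, and their sum is at least $2^{-16d-2}m^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} J.~F. Adams, \emph{Vector fields on spheres}, Ann. of Math. 75 (1962), 603--632.

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, \emph{On reduction of a smooth system linear in the control}, Math. USSR-Sb. 58 (1987), 15--30.

\bibitem{Ar} M.~S. Aronna, \emph{Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems}, arXiv:1703.00875.

\bibitem{AT} M.~F. Atiyah and J.~A. Todd, \emph{On complex Stiefel manifolds}, Proc. Cambridge Philos. Soc. 56 (1960), 342--353.

\bibitem{Bo} R. Bott, \emph{The space of loops on a Lie group}, Michigan Math. J. 5 (1958), 35--61.

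\bibitem{CC} M. \v Cadek and M. Crabb, \emph{$G$-structures on spheres}, arXiv:math/0510149.

\bibitem{CS10} F. Chittaro and G. Stefani, \emph{Singular extremals in multi-input time-optimal problems: a sufficient condition}, Control Cybernet. 39 (2010), 1029--1068.

\bibitem{CS} F. Chittaro and G. Stefani, \emph{Minimum-time strong optimality of a singular arc: the multi-input non involutive case}, arXiv:1404.7336.

\bibitem{Dm} A.~V. Dmitruk, \emph{Quadratic conditions for a Pontryagin minimum in an optimum control problem linear in the control. I: A decoding theorem}, Math. USSR-Izv. 28 (1987), 275--303.

\bibitem{Go} D.~H. Gottlieb, \emph{Robots and fibre bundles}, Bull. Soc. Math. Belg. 38 (1986), 219--223.

\bibitem{Le} P. Leonard, \emph{$G$-structures on spheres}, Trans. Amer. Math. Soc. 157 (1971), 311--327.

\bibitem{MS} L. Mart\'inez-Sandoval, \emph{Adjoint reductions of tangent bundles of spheres}, arXiv:2608.15742.

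\bibitem{Mc} J. McCleary, \emph{A User's Guide to Spectral Sequences}, 2nd ed., Cambridge University Press, 2001.

\bibitem{Mi} J. Milnor, \emph{The Steenrod algebra and its dual}, Ann. of Math. 67 (1958), 150--171.

\bibitem{PS} L. Poggiolini and G. Stefani, \emph{Bang-singular-bang extremals: sufficient optimality conditions}, J. Dyn. Control Syst. 17 (2011), 469--514.

\bibitem{Q69} D. Quillen, \emph{On the formal group laws of unoriented and complex cobordism theory}, Bull. Amer. Math. Soc. 75 (1969), 1293--1298.

\bibitem{Q71} D. Quillen, \emph{The spectrum of an equivariant cohomology ring I, II}, Ann. of Math. 94 (1971), 549--602.

\bibitem{We} S. Weingram, \emph{On the incompressibility of certain maps}, Ann. of Math. 93 (1971), 476--485.

\end{thebibliography}

\end{document}
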